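# Hypocoercivity under Persistent Excitation with Applications to Exact Distribution Matching in Stochastic Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a constant-gain adaptive controller can give a noisy plant the same state distribution as a controller that knows the parameters. We consider model reference adaptive control with matched uncertainty, Lipschitz features, and nondegenerate additive noise of known covariance. We add one divergence term to the standard update and move the convex projection outside the integrator. No noise is injected, and the constraint set may be any compact convex set with the true parameter in its interior. Under a persistent excitation condition, for every gain and initial condition, the law of the tracking error converges exponentially in total variation to exactly the stationary law of the ideal closed loop. The mixing time is polynomial in the dimensions, the problem data, and the excitation constants. The condition holds automatically for periodic problems, including regulation, and for single-input plants with time-invariant features. Without it, the cumulative squared total variation error is $O(\log t)$. The analysis rests on a general theorem for a class of time-varying degenerate diffusions: uniform exponential convergence in $L^2$ holds if and only if the excitation is persistent.

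## I. Introduction

Deterministic model reference adaptive control has two basic theorems. The plant approaches the reference model for every bounded reference [2], and persistent excitation characterizes exponential convergence of the linear error model [3].

With noise, the plant cannot follow the reference trajectory exactly. The natural goal is for the tracking error to have the distribution it would have if the parameters were known. Estimators with vanishing gain give asymptotic optimality and regret bounds [4]–[7], but they gradually stop adapting. With constant gain the estimates fluctuate forever, and one expects these fluctuations to distort the distribution of the state.

Lekang and Lamperski [1] posed the problem of bounding the convergence of constant-gain schemes to stationarity. They obtain exponential convergence for regulation when nondegenerate noise is added to the parameters. Their stationary distribution is not identified. Their rate is exponentially small in the dimension, the diameter of the constraint set, and the inverse variance of the added noise. They leave tracking open. Later work bounds the distance between the true and nominal laws [8], proves local convergence for averaged updates with small gain [9], and studies Langevin dynamics for the parameters alone [10].

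We show that the distortion can be removed completely. For matched uncertainty and nondegenerate noise of known covariance, a small change to the update makes the limiting error distribution equal to the ideal one at every gain. Convergence holds in polynomial time under persistent excitation, and in a time-averaged sense without it (Theorem 3). The method also extends beyond matched uncertainty. For plants that are affine in the unknown parameter, a sufficiently regular distribution that Lipschitz feedback can assign for each known parameter can be assigned by one adaptive controller (Theorem 4).

Our contribution to convergence theory is a stochastic counterpart of the persistent excitation theorem (Theorem 1). It gives a necessary and sufficient condition for uniform exponential convergence, with an explicit rate. Theorem 2 transfers the rate to deterministic initial conditions without any hypoellipticity assumption.

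Several ingredients are borrowed. Divergence terms that produce product invariant measures are known from thermostats [11], [12] and self-repelling diffusions [13]. Those processes are the closest earlier work, and convergence rates for them appear in [13]–[16]. They are time-invariant and have Gaussian auxiliary variables. Projecting outside the integrator is dual averaging [20], and related mirror-descent adaptive laws appear in [21]. The sources of the proof techniques are given in Section III-E.

Section II fixes notation and Section III states the general results. Section IV applies them to adaptive control, Section V gives two examples, and Section VI concludes. Theorems 1 and 2 are proved in the appendices.

## II. Notation

Random variables are bold. We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_{\rm op}$ for the operator norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the relevant probability measure, and $H^1$, $H^2$ are the corresponding Sobolev spaces. For a measure $e^{-V}dx$, the adjoint of the gradient is
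$$\nabla^*\psi=\psi\cdot\nabla V-\operatorname{div}\psi .$$

The Euclidean projection onto a closed convex set $\mathcal K$ is $\Pi_{\mathcal K}$. We set $\|P-Q\|_{\rm TV}=\sup_A|P(A)-Q(A)|$. The 1-Wasserstein distance for a metric $d$ is $W_d$, and the Euclidean 2-Wasserstein distance is $W^2$. The indicator function is $\mathbb I$. The letter $C$ denotes a universal constant that may change from line to line.

## III. Convergence under Persistent Excitation

### A. Problem Setup

Let $\nu=e^{-V}dx$ and $\rho=e^{-U}d\xi$ be probability measures on $\mathbb R^n$ and $\mathbb R^m$, and let $\pi=\nu\otimes\rho$. Let $\Phi(t,x)$ be an $n\times m$ matrix with columns $\Phi_j$, and define $F(t,x)\in\mathbb R^m$ by $F_j=\nabla_x^*\Phi_j$. We study $\mathbf z_t=(\mathbf x_t,\boldsymbol\xi_t)$, where
$$
\begin{aligned}
d\mathbf x_t&=\big[-a\nabla V(\mathbf x_t)+c(t,\mathbf z_t)-\omega\,\Phi(t,\mathbf x_t)\nabla U(\boldsymbol\xi_t)\big]dt+G\,d\mathbf w_t,\\
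d\boldsymbol\xi_t&=\omega F(t,\mathbf x_t)\,dt .
\end{aligned}\tag{1}
$$
Here $\omega>0$, $a=GG^\top/2$, and $\mathbf w_t$ is a standard Brownian motion in $\mathbb R^n$. In the application, $x$ is the tracking error, $\xi$ is the scaled controller state, and $\omega^2$ is the adaptation gain.

### B. Assumptions

We assume that there are $L\ge1$ and a weight $q(x)=q_0(1+|x|)$, with $nq_0^2\le L$, such that the following hold.

**(A1)** $V\in C^2$, $|\nabla^2V|_{\rm op}\le L$, and $L^{-1}I\preceq a\preceq LI$. For all $\varphi\in H^1(\nu)$,
$$\operatorname{Var}_\nu\varphi\le L\|\nabla\varphi\|^2,\qquad \|q\varphi\|^2\le L(\|\varphi\|^2+\|\nabla\varphi\|^2).$$

**(A2)** $U$ is convex and $\nabla U$ is 1-Lipschitz. For some $\kappa\in(0,1]$, we have $\kappa\operatorname{Var}_\rho g\le\|\nabla g\|^2$ for all $g\in H^1(\rho)$.

**(A3)** $|\Phi(t,x)|_{\rm op}\le q(x)$ and $|\Phi(t,x)-\Phi(s,x')|_{\rm op}\le q(x)|t-s|+q_0|x-x'|$.

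**(A4)** The field $c$ is measurable, $\nabla_x^*c(t,\cdot,\xi)=0$, $|c|\le q$, and
$$|c(t,x,\xi)-c(t,x',\xi')|\le q_0|x-x'|+\omega q(x)|\xi-\xi'|.$$

Since $\Phi$ is only Lipschitz, $F$ may be discontinuous. We fix a bounded Borel version of each $\operatorname{div}\Phi_j$, taking the value zero where $\Phi$ is not differentiable in $x$.

### C. The Excitation Matrix

For $v\in\mathbb R^m$, let $h_v(t,\cdot)\in H^1(\nu)$ be the mean-zero solution of
$$\langle\nabla h_v,\nabla\varphi\rangle=\langle\Phi(t,\cdot)v,\nabla\varphi\rangle\qquad\text{for all }\varphi\in H^1(\nu).\tag{2}$$
Thus $\nabla h_v$ is the orthogonal projection of $\Phi v$ onto the gradient fields. Define the symmetric matrix $M(t)$ by
$$v^\top M(t)v=\|\nabla h_v(t,\cdot)\|^2 .$$
Then $0\preceq M\preceq LI$. Moreover, $M(t)v=0$ exactly when $v\cdot F(t,\cdot)=0$ almost everywhere.

The excitation is *persistent* if there are $\mu,T>0$ such that
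$$\frac1T\int_t^{t+T}M(s)\,ds\succeq\mu I\qquad\text{for all }t\ge0.\tag{3}$$
Taking linear $\varphi$ in (2) gives $M\succeq\bar\Phi^\top\bar\Phi$, where $\bar\Phi=\int\Phi\,d\nu$. So classical persistent excitation of the averaged regressor implies (3). The matrix $M$ also counts the excitation supplied by the noise.

### D. Main Convergence Results

**Theorem 1.** *Assume (A1)–(A4).*

*(a) Equation (1) has a global weak solution, unique in law. From any deterministic initial condition, $\mathbb E[(V(\mathbf x_t)+U(\boldsymbol\xi_t))^2]=O(t^4)$. If $\mathbf z_s\sim\pi$, then $\mathbf z_t\sim\pi$ for all $t\ge s$. If $\mathbf z_s$ has a density $f_s\in L^2(\pi)$ with respect to $\pi$, then $\mathbf z_t$ has a density $f_t\in L^2(\pi)$.*

*(b) If (3) holds, then for all such densities and all $t\ge s$,*
$$\|f_t-1\|\le2e^{-\lambda(t-s)}\|f_s-1\|,\qquad \lambda=\frac{c_0\,\kappa^2\mu^2\omega^2}{L^5(1+\omega)^2(1+\omega T)^2},\tag{4}$$
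*where $c_0\in(0,1]$ is universal.*

*(c) Conversely, suppose that $\|f_{s+T}-1\|\le\frac12\|f_s-1\|$ for all $s\ge0$ and all such densities. Then (3) holds with $\mu=(2L\omega^2T)^{-1}$.*

For deterministic initial conditions we use the metric
$$d(z,z')=\mathbb I(x\ne x')+\min\{1,|\xi-\xi'|\}.$$
The distance $W_d$ dominates the total variation distance between the $x$-marginals.

**Theorem 2.** *Assume (A1)–(A4), and let $\mathbf z_0=(x_0,\xi_0)$ be any point. Set $N=n+m$, $V_0=\max\{0,V(x_0)+U(\xi_0)\}$, and*
$$S=2+L+N+\omega+V_0+q(x_0)+|\nabla V(x_0)|+|\nabla U(\xi_0)|.$$

*(a) If (3) holds and $\varepsilon\in(0,1)$, then $W_d(\operatorname{law}(\mathbf z_t),\pi)\le\varepsilon$ whenever*
$$t\ge\frac C\lambda\Big(V_0+N\log\frac S{\lambda\varepsilon}\Big).$$
*In particular, $\pi$ is the only stationary distribution.*

*(b) With no excitation assumption, for all $t\ge2$,*
$$\int_0^t\|\operatorname{law}(\mathbf x_s)-\nu\|_{\rm TV}^2\,ds\le CL^2\big(V_0+N\log(St)\big).$$

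### E. Discussion

The rate (4) depends on the dimensions only through $L$, $\kappa$ and the excitation constants. By part (c) and $M\preceq LI$, the time needed to halve the error is at least $(2L^2\omega^2)^{-1}$. So the dependence of (4) on small gains is sharp.

The hypocoercivity methods of [15], [17], [18] require coercivity in all of the noiseless directions at once. Here $M(t)$ may be singular at every time, with a moving kernel. Since $\rho$ is not Gaussian, there is also no Hermite decomposition that separates the directions.

Our proof combines a cross term in the style of [17], a negative Sobolev norm as in [18], and the integral construction used to make deterministic Lyapunov functions strict [19]. The step that joins them is a commutator bound, Lemma 2(iv). It allows excitation received at different times to be added, and it uses only the bound on $\nabla^2U$.

Theorem 2 uses a Girsanov comparison in the spirit of generalized couplings [22]. Two copies of the integrator $\boldsymbol\xi$ driven by the same path stay at constant distance. A perturbation of size $\delta$ therefore costs about $\delta\sqrt t$, with no exponential growth in $t$.

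## IV. Application to Adaptive Tracking

### A. Problem Setup

Under the matching condition, the plant of [1] can be written as
$$d\mathbf x_t=\big[A\mathbf x_t+B(\mathbf u_t+\bar\Theta^\top\Lambda(t,\mathbf x_t))\big]dt+G_x\,d\mathbf w_t .$$
Here $A$ is known and Hurwitz, $B\in\mathbb R^{n\times\ell}$ is known and nonzero, $G_x$ is invertible, and $\bar\Theta\in\mathbb R^{p\times\ell}$ is unknown. The known feature map $\Lambda$ is Lipschitz in $(t,x)$, and $\Lambda(\cdot,0)$ is bounded. In [1] it is time-invariant.

The reference model is $\dot x^r_t=Ax^r_t+Br_t$, where $r$ is deterministic, measurable and bounded. With $\mathbf u_t=r_t-\boldsymbol\Theta_t^\top\Lambda(t,\mathbf x_t)$, the error $\mathbf e_t=\mathbf x_t-x_t^r$ satisfies
$$d\mathbf e_t=\big[A\mathbf e_t-B(\boldsymbol\Theta_t-\bar\Theta)^\top\Lambda(t,\mathbf x_t)\big]dt+G_x\,d\mathbf w_t .$$
The ideal controller, $\boldsymbol\Theta_t=\bar\Theta$, gives the stationary error law $\mathcal N(0,\Sigma)$, where
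$$A\Sigma+\Sigma A^\top+G_xG_x^\top=0 .$$

The constraint set $\mathcal K$ is either all of $\mathbb R^{p\times\ell}$, or a compact convex set containing a ball of radius $r_0>0$ about $\bar\Theta$.

### B. Divergence-Corrected Adaptation

Fix any gain $\gamma>0$ and any initial value $\Xi_0$. The adaptive law is
$$\boldsymbol\Theta_t=\Pi_{\mathcal K}(\boldsymbol\Xi_t),\qquad \frac{d\boldsymbol\Xi_t}{dt}=\gamma\Big[\Lambda(t,\mathbf x_t)\,\mathbf e_t^\top\Sigma^{-1}B-\frac{\partial\Lambda}{\partial x}(t,\mathbf x_t)\,B\Big].\tag{5}$$
The first term is the usual Lyapunov-based update with $P=\Sigma^{-1}$. The second is the divergence correction. The Jacobian is set to zero where it does not exist.

*Remark 1.* The law (5) uses $G_xG_x^\top$, which [1] treats as unknown. Under continuous observation, this matrix is determined by the quadratic variation of $\mathbf x$ on any interval. We take it as known.

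To put the closed loop in the form (1), set
$$y=\Sigma^{-1/2}e,\quad \hat A=\Sigma^{-1/2}A\Sigma^{1/2},\quad \hat B=\Sigma^{-1/2}B,\quad G=\Sigma^{-1/2}G_x,$$
and $\nu=\mathcal N(0,I)$. The variable $y$ plays the role of $x$ in (1). The Lyapunov equation becomes $a=-(\hat A+\hat A^\top)/2$. Define the linear map
$$\Phi^0(t,y)\Theta=\hat B\,\Theta^\top\Lambda(t,x_t^r+\Sigma^{1/2}y).$$
Then
$$\nabla_y^*(\Phi^0\Theta)=\operatorname{tr}\Big(\Theta^\top\Big[\Lambda e^\top\Sigma^{-1}B-\frac{\partial\Lambda}{\partial x}B\Big]\Big),$$
so the bracket in (5) is the function $F$ associated with $\Phi^0$.

Let $M^0(t)$ be the excitation matrix of $\Phi^0$. Set $\mathcal Z=\bigcap_{t\ge0}\ker M^0(t)$ and $\mathcal E=\mathcal Z^\perp$. For $\Theta\in\mathcal Z$ we have $\nabla_y^*(\Phi^0\Theta)=0$ almost everywhere. By Girsanov's theorem, $(t,\mathbf y_t)$ spends zero time in null sets. Hence $\Pi_{\mathcal Z}\boldsymbol\Xi_t$ is constant. Define
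$$\omega=\sqrt\gamma,\quad \xi=\frac{\Pi_{\mathcal E}(\Xi-\bar\Theta)}\omega,\quad \zeta=\frac{\Pi_{\mathcal Z}(\Xi_0-\bar\Theta)}\omega,\quad \mathcal K'=\frac{\mathcal K-\bar\Theta}\omega .$$

The function
$$U_0(v)=\max_{k\in\mathcal K'}\big(k\cdot v-\tfrac12|k|^2\big)$$
is convex, with 1-Lipschitz gradient $\Pi_{\mathcal K'}$. Thus $\Theta-\bar\Theta=\omega\nabla U_0(\xi+\zeta)$. The closed loop is therefore (1), with $m=\dim\mathcal E$, $\Phi=\Phi^0|_{\mathcal E}$, and
$$U(\xi)=U_0(\xi+\zeta)+\text{const},\qquad c=\tfrac12(\hat A-\hat A^\top)y-\Phi^0\,\Pi_{\mathcal Z}(\Theta-\bar\Theta).$$
Both terms of $c$ are annihilated by $\nabla_y^*$. Condition (3) becomes
$$\frac1T\int_t^{t+T}M^0(s)\,ds\succeq\mu\,\Pi_{\mathcal E}\qquad\text{for all }t\ge0.\tag{6}$$
If $\mathcal E=\{0\}$, the variable $\xi$ is absent and the proofs apply with $\mu=T=\kappa=1$.

### C. Verifying the Assumptions

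Let $D$ bound $|\Xi_0-\bar\Theta|$ and, in the compact case, the diameter of $\mathcal K$. In both cases $|\Pi_{\mathcal Z}(\Theta-\bar\Theta)|\le D$. So (A3) and (A4) hold with
$$q_0=|\hat A|_{\rm op}+(1+D)|\hat B|_{\rm op}\Big(\sup_t|\Lambda(t,x^r_t)|+\operatorname{Lip}(\Lambda)\big(1+\sup_t|\dot x_t^r|+|\Sigma|_{\rm op}^{1/2}\big)\Big).$$
Gaussian integration by parts gives $\||y|\varphi\|^2\le2n\|\varphi\|^2+4\|\nabla\varphi\|^2$. Hence (A1) holds with
$$L=\max\{1,\ 8nq_0^2,\ |a|_{\rm op},\ |a^{-1}|_{\rm op}\}.\tag{7}$$

Without constraints, $\rho$ is standard Gaussian and $\kappa=1$. In the compact case, put $r'=r_0/\omega$. Then
$$\tfrac12|v|\min\{|v|,r'\}\le U_0(v)\le\tfrac12|v|^2 ,$$
so $e^{-U}$ is integrable. Convexity gives $\xi\cdot\nabla U\ge U(\xi)-U(0)$, and therefore
$$|\xi|^2\le(2\xi\cdot\nabla U+|\zeta|^2)(1+|\xi|/r').$$
Integration by parts gives $\int\xi\cdot\nabla U\,d\rho=m$ and $\int|\xi|\,\xi\cdot\nabla U\,d\rho=(m+1)\int|\xi|\,d\rho$. With $b=2m+2+D^2/\gamma$, Young's inequality yields
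$$\int|\xi|^2d\rho\le2b+\gamma b^2/r_0^2 .$$
The Poincaré constant of a log-concave measure is at most a universal multiple of its second moment [23]. So (A2) holds with
$$\kappa^{-1}=C\,(b+\gamma b^2/r_0^2).\tag{8}$$

We can now state the main control result.

**Theorem 3.** *In the setting of Section IV-A, apply (5) with any $\gamma>0$, from any initial condition $(e_0,\Xi_0)$.*

*(a) For every bounded reference,*
$$\int_0^t\|\operatorname{law}(\mathbf e_s)-\mathcal N(0,\Sigma)\|_{\rm TV}^2\,ds=O(\log t).$$

*(b) Suppose that (6) holds. Let $\lambda$ be given by (4), with $\omega=\sqrt\gamma$ and $L,\kappa$ as above. Set $E_0=e_0^\top\Sigma^{-1}e_0+D^2/\gamma$ and $N=n+p\ell$. Then, for $\varepsilon\in(0,1)$,*
$$\|\operatorname{law}(\mathbf e_t)-\mathcal N(0,\Sigma)\|_{\rm TV}\le\varepsilon\quad\text{for all}\quad t\ge\frac C\lambda\Big(E_0+N\log\frac{N+\gamma+E_0}{\lambda\varepsilon}\Big).$$
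*The law of $(\mathbf e_t,\boldsymbol\Theta_t)$ also converges exponentially in $W^2$. In the limit, the error and the estimate are independent, and $\Pi_{\mathcal E}\mathbb E\boldsymbol\Theta=\Pi_{\mathcal E}\bar\Theta$.*

*(c) Condition (6) holds for some $\mu,T>0$ in each of the following cases:*

1. *$x^r$ and $\Lambda$ are periodic in $t$ with a common period. This includes the regulation problem of [1].*
2. *$\ell=1$ and $\Lambda$ is time-invariant, with any bounded reference.*

*Proof.* Part (a) is Theorem 2(b).

For (b), note that $U(\xi_0)\le\min U+D^2/(2\gamma)$. The minimum of $U$ is at most the differential entropy of $\rho$. By the second moment bound, this entropy is at most $\frac m2\log(2\pi e/\kappa)$. So $V_0\le E_0+CN\log(2/\kappa)$. Also $|y_0|,|\nabla U(\xi_0)|\le\sqrt{E_0}$ and $L,\kappa^{-1}\le\lambda^{-1}$. Theorem 2(a) now gives the stated time.

For the $W^2$ claim, take a coupling with $\pi$ such that $\mathbb E\,d\le2\varepsilon$. The event $\{d<1\}$ contributes at most $2\gamma\varepsilon$ to the squared distance. Its complement has probability at most $2\varepsilon$. By Theorem 1(a), the fourth moments of $(\mathbf e_t,\boldsymbol\Theta_t)$ are $O(t^4)$, so the complement contributes $O(t^2\sqrt\varepsilon)$. We may take $\varepsilon$ exponentially small in $t$. Independence holds because $\pi$ is a product, and the mean follows from $\int\nabla U\,d\rho=0$.

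In case 1 of (c), the integral of the continuous matrix $M^0$ over a period has kernel $\mathcal Z$.

In case 2, $M^0(t)\Theta=0$ means that $e^{-|y|^2/2}\,\Theta^\top\Lambda(x_t^r+\Sigma^{1/2}y)$ is constant along lines parallel to $\hat B$. This function vanishes at infinity, so the condition is equivalent to $\Theta^\top\Lambda\equiv0$. Thus $M^0$ is a continuous function of $x^r\in\mathbb R^n$ with constant kernel $\mathcal Z$. Since $x^r$ stays in a compact set, (6) follows. ∎

### D. Beyond the Matching Condition

Assigning a stationary distribution by feedback is a classical problem when the plant is known [24]. The next result covers unmatched parameters, unknown noise covariances, and non-Gaussian targets.

**Theorem 4.** *Let $\mathcal K\subset\mathbb R^k$ be compact and convex with nonempty interior. Consider the plants*
$$d\mathbf x_t=[b(\theta,\mathbf x_t)+B\mathbf u_t]\,dt+G(\theta)\,d\mathbf w_t,\qquad\theta\in\mathcal K,$$
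*where $b$ and $GG^\top$ are affine in $\theta$, $b$ is Lipschitz in $x$, and $G$ is invertible. Let $\nu=e^{-V}dx$, where $V\in C^2$ has bounded Hessian and $\liminf_{|x|\to\infty}x\cdot\nabla V/|x|^2>0$.*

*Suppose that for each $\theta\in\mathcal K$ some Lipschitz state feedback makes $\nu$ stationary. Then there is one deterministic, time-invariant controller with $k$ states such that $\operatorname{law}(\mathbf x_t)\to\nu$ exponentially in total variation, for every true parameter $\bar\theta\in\operatorname{int}\mathcal K$ and every deterministic initial condition.*

*Proof.* A feedback $u$ that makes $\nu$ stationary for the parameter $\theta$ satisfies
$$\nabla^*\big(b(\theta,\cdot)+Bu+a(\theta)\nabla V\big)=0 .$$
This equation is affine in $(\theta,u)$. Choose feedbacks at $k+1$ affinely independent points of $\mathcal K$ and interpolate them affinely. This gives a Lipschitz feedback $u(\theta,x)=u_0(x)+u_1(x)\theta$ that solves the equation for all $\theta$.

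Set $\Phi^0=-Bu_1$ and use the controller
$$\boldsymbol\theta_t=\Pi_{\mathcal K}(\boldsymbol\Xi_t),\qquad\mathbf u_t=u(\boldsymbol\theta_t,\mathbf x_t),\qquad\dot{\boldsymbol\Xi}_{t,j}=\gamma\,(\nabla^*\Phi^0_j)(\mathbf x_t).$$
The plant drift is $-a(\bar\theta)\nabla V+\bar c-\Phi^0(\boldsymbol\theta_t-\bar\theta)$, where $\bar c$ is Lipschitz and $\nabla^*\bar c=0$. The reduction of Section IV-B and the verification of (A2)–(A4) apply, with $\bar c$ in place of the skew linear field. Condition (6) holds because $M^0$ is constant.

For (A1), the identity $\int x\cdot\nabla V\varphi^2d\nu=\int(n\varphi^2+2\varphi\,x\cdot\nabla\varphi)\,d\nu$ gives the weighted inequality. Together with Rellich's theorem, that inequality makes the embedding of $H^1(\nu)$ in $L^2(\nu)$ compact, which gives the Poincaré inequality. Now apply Theorem 2(a). ∎

## V. Examples

Consider the scalar loop $d\mathbf x_t=-(1+\boldsymbol\theta_t-\bar\theta)\mathbf x_t\,dt+\sqrt2\,d\mathbf w_t$, with $\mathcal K=[\theta_-,\theta_+]$ and $\theta_-<\bar\theta<\theta_+$. The ideal law is $\mathcal N(0,1)$. The classical projected update $\dot{\boldsymbol\theta}_t=\gamma\mathbf x_t^2$ drives the estimate to $\theta_+$, so the limiting variance is $1/(1+\theta_+-\bar\theta)$ at every gain. The law (5) is the Nosé–Hoover feedback $\dot{\boldsymbol\Xi}_t=\gamma(\mathbf x_t^2-1)$. Here $M=1$, the limiting state law is $\mathcal N(0,1)$, and the limiting estimate is unbiased.

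For an unmatched example, take
$$d\mathbf x_1=(-\mathbf x_1+\bar\theta\mathbf x_2)\,dt+\sqrt2\,d\mathbf w_1,\qquad d\mathbf x_2=\mathbf u\,dt+\sqrt2\,d\mathbf w_2 .$$
Theorem 4 gives the controller $\mathbf u=-\Pi_{\mathcal K}(\boldsymbol\Xi)\mathbf x_1-\mathbf x_2$ with $\dot{\boldsymbol\Xi}=\gamma\mathbf x_1\mathbf x_2$. The state law converges exponentially to $\mathcal N(0,I_2)$ for every $\bar\theta\in\operatorname{int}\mathcal K$.

## VI. Conclusion

### A. Discussion on Practical Applications

The law (5) needs one Jacobian of the features and one convex projection. The gain affects the speed of convergence and the spread of the estimates, but not the limiting error distribution.

The matching concerns the distribution at each single time. The estimates keep fluctuating, so time correlations and control effort need not equal those of the ideal loop. The results apply to the corrected law (5), and make no claim about the original law of [1].

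### B. Closing Remarks

We gave stochastic counterparts of the two basic theorems of model reference adaptive control, with the ideal error distribution in place of zero error. The powers of $L$, $\kappa$ and $\mu$ in (4) have not been optimized. Degenerate plant noise, output feedback, and sampled implementations remain open.

## References

[1] T. Lekang and A. Lamperski, "Wasserstein contraction bounds on closed convex domains with applications to stochastic adaptive control," arXiv:2109.12198, 2021.

[2] E. Lavretsky and K. A. Wise, *Robust and Adaptive Control*. Springer, 2013.

[3] A. P. Morgan and K. S. Narendra, "On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$," *SIAM J. Control Optim.*, vol. 15, 1977.

[4] L. Guo, "Convergence and logarithm laws of self-tuning regulators," *Automatica*, vol. 31, 1995.

[5] N. M. Boffi, S. Tu, and J.-J. Slotine, "Regret bounds for adaptive nonlinear control," *Proc. L4DC*, 2021.

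[6] L. Zhang, B. Wahlberg, and S. Zhang, "Stochastic adaptive control for systems with nonlinear parameterization: Almost sure stability and tracking," arXiv:2604.06980, 2026.

[7] H. Li, "Adaptive control for general nonlinear stochastic systems," arXiv:2610.35182, 2026.

[8] A. Gahlawat, S. H. Karumanchi, and N. Hovakimyan, "$\mathcal L_1$-DRAC: Distributionally robust adaptive control," arXiv:2509.04619, 2025.

[9] S. Galatolo and V. Lippi, "Autonomous neural adaptive control as a self-consistent transfer operator," arXiv:2611.15649, 2026.

[10] O. S. Patil, "Adaptive control as an information gradient flow: Excitation, constraints, energy, and stochastic learning," arXiv:2610.04822, 2026.

[11] D. Kusnezov, A. Bulgac, and W. Bauer, "Canonical ensembles from chaos," *Ann. Phys.*, vol. 204, 1990.

[12] A. Jones and B. Leimkuhler, "Adaptive stochastic methods for sampling driven molecular systems," *J. Chem. Phys.*, vol. 135, 2011.

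[13] M. Benaïm and C.-E. Gauthier, "Self-repelling diffusions on a Riemannian manifold," *Probab. Theory Related Fields*, vol. 169, 2017.

[14] B. Leimkuhler, M. Sachs, and G. Stoltz, "Hypocoercivity properties of adaptive Langevin dynamics," *SIAM J. Appl. Math.*, vol. 80, 2020.

[15] G. Brigati, F. Lörler, and L. Wang, "Hypocoercivity meets lifts," arXiv:2412.10890, 2024.

[16] F. Lörler, "Convergence rates of self-repelling diffusions on Riemannian manifolds," arXiv:2511.23333, 2025.

[17] J. Dolbeault, C. Mouhot, and C. Schmeiser, "Hypocoercivity for linear kinetic equations conserving mass," *Trans. Amer. Math. Soc.*, vol. 367, 2015.

[18] D. Albritton, S. Armstrong, J.-C. Mourrat, and M. Novack, "Variational methods for the kinetic Fokker–Planck equation," *Anal. PDE*, vol. 17, 2024.

[19] M. Malisoff and F. Mazenc, *Constructions of Strict Lyapunov Functions*. Springer, 2009.

[20] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Math. Program.*, vol. 120, 2009.

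[21] N. M. Boffi and J.-J. Slotine, "Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction," *Neural Comput.*, vol. 33, 2021.

[22] O. Butkovsky, A. Kulik, and M. Scheutzow, "Generalized couplings and ergodic rates for SPDEs and other Markov models," *Ann. Appl. Probab.*, vol. 30, 2020.

[23] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, vol. 27, 1999.

[24] Y. Chen, T. Georgiou, and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution, part II," arXiv:1410.3447, 2014.

[25] N. Wielens, "The essential self-adjointness of generalized Schrödinger operators," *J. Funct. Anal.*, vol. 61, 1985.

[26] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*. Springer, 2011.

[27] D. Trevisan, "Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients," *Electron. J. Probab.*, vol. 21, 2016.

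[28] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

## Appendix A. Proof of Theorem 1

The $L^2$ norm dissipates only the $x$-gradient of the density. We add two terms to it. The first dissipates the directions of $\xi$ that are currently excited, and the second averages the excitation over a window.

### Well-Posedness

Given its initial value, $\boldsymbol\xi_t$ is a functional of the path of $\mathbf x$. So $\mathbf x$ solves an equation with constant invertible diffusion and a locally bounded, path-dependent drift. Girsanov's theorem gives existence and uniqueness in law up to explosion.

Let $\mathcal A_t$ be the generator, and set $\mathcal V=1+V-\min V+U-\min U$. Both potentials tend to infinity, since they have Lipschitz gradients and $e^{-V}$, $e^{-U}$ are integrable. Also $|\nabla V|^2\le2L\mathcal V$ and $|\nabla U|^2\le2\mathcal V$. The terms $\omega\nabla V\cdot\Phi\nabla U$ cancel, leaving
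$$\mathcal A_t\mathcal V=\operatorname{tr}(a\nabla^2V)-\nabla V\cdot a\nabla V+c\cdot\nabla V-\omega\sum_j(\operatorname{div}\Phi_j)\,\partial_jU .$$
Here $c\cdot\nabla V=\operatorname{div}_xc$ is bounded. Hence $\mathcal A_t\mathcal V^2\le K\mathcal V^{3/2}$, for a constant $K$ depending on the data. Localization and Jensen's inequality rule out explosion and give $\mathbb E\mathcal V(\mathbf z_t)^2=O(t^4)$. Uniqueness in law gives the Markov property.

### Elliptic Estimates

We use two standard facts about a probability measure $e^{-U}d\xi$ with $\nabla U$ Lipschitz. They apply to both $\rho$ and $\nu$. First, $C_c^\infty$ is dense in $H^1$ and is a core for $\nabla^*\nabla$ [25]. Second,
$$\partial_j\nabla^*\psi=\nabla^*\partial_j\psi+(\nabla^2U\,\psi)_j,\tag{9}$$
and so, by integration by parts and density,
$$\|\nabla^*\psi\|^2=\int\big[\operatorname{tr}((\nabla\psi)^2)+\psi^\top\nabla^2U\,\psi\big]e^{-U}d\xi\qquad(\psi\in H^1).\tag{10}$$
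In particular, the domain of $\nabla^*\nabla$ lies in $H^2$.

Write $h_v=v\cdot h$, where $h$ takes values in $\mathbb R^m$.

**Lemma 1.** *The map $t\mapsto h$ is Lipschitz into $H^1(\nu)$. For $|v|=1$,*
$$\|\nabla h_v\|\le L^{1/2},\qquad\|h_v\|,\ \|\partial_th_v\|\le L,\qquad\|qh_v\|,\ \|q\nabla h_v\|\le2L^{3/2}.$$

*Proof.* By (2), $\|\nabla h_v\|\le\|\Phi v\|\le\|q\|\le L^{1/2}$. The same bound holds for difference quotients in $t$. The inequalities in (A1) then give all claims but the last.

Since $\nabla^*\nabla h_v=\nabla^*(\Phi v)$, two applications of (10) give
$$\|\nabla^2h_v\|^2\le\|\nabla(\Phi v)\|^2+L\|\Phi v\|^2+L\|\nabla h_v\|^2\le3L^2 .$$
Apply the weighted inequality to the components of $\nabla h_v$. ∎

On $L^2(\rho)$, let $H=\nabla^*\nabla$ and $R=(1+H)^{-1}$, acting componentwise on vector fields. Let $\langle\psi,\psi'\rangle_1=\langle\psi,\psi'\rangle+\langle\nabla\psi,\nabla\psi'\rangle$, with norm $\|\cdot\|_1$. Then $\langle Ry,\psi\rangle_1=\langle y,\psi\rangle$. By (10) and (A2),
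$$\|\nabla^*\psi\|\le\|\psi\|_1 .\tag{11}$$
So for $g\in L^2(\rho)$ there is a unique $\mathcal Ug\in H^1(\rho;\mathbb R^m)$ with
$$\langle\mathcal Ug,\psi\rangle_1=\langle g,\nabla^*\psi\rangle\qquad\text{for all }\psi\in H^1 .$$
For $g\in H^1$ we have $\mathcal Ug=R\nabla g$.

**Lemma 2.**

*(i) $\|\mathcal Ug\|_1\le\|g\|$.*

*(ii) If $\int g\,d\rho=0$, then $\|\mathcal Ug\|_1^2\ge\frac\kappa2\|g\|^2$.*

*(iii) $\|\nabla\nabla^*Ry\|\le2\|y\|$ for every $y\in L^2(\rho;\mathbb R^m)$.*

*(iv) Let $P$ be a symmetric matrix and $Q=\nabla^*P\,\mathcal U$. Then $Q$ is self-adjoint on $L^2(\rho)$ with norm at most $|P|_{\rm op}$, and $\langle g,Qg\rangle=\langle\mathcal Ug,P\,\mathcal Ug\rangle_1$. It maps $H^1$ to $H^1$, and*
$$\|\nabla Qg-Q\nabla g\|\le2|P|_{\rm op}\|g\| .$$

*Proof.* Part (i) follows from (11).

For (ii), take $\psi=\nabla H^{-1}g$, so that $\nabla^*\psi=g$. Then $\|\psi\|^2\le\|g\|^2/\kappa$. By (10) and convexity, $\|\nabla\psi\|\le\|g\|$. Hence
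$$\|g\|^2=\langle\mathcal Ug,\psi\rangle_1\le\sqrt{2/\kappa}\,\|\mathcal Ug\|_1\|g\|.$$

For (iii), put $\psi=Ry$. By (10) and convexity, $\|y\|^2\ge\|\psi\|^2+\|\nabla\psi\|^2+\|\nabla^2\psi\|^2$. By (11), each of the two terms in (9), viewed as a vector indexed by $j$, has norm at most $\|y\|$.

The first claims of (iv) follow from $\langle g',Qg\rangle=\langle\mathcal Ug',P\,\mathcal Ug\rangle_1$. For the commutator, let $g\in H^1$ and $u=R\nabla g\in H^2$. Set $y_j=\sum_i(\partial_i\partial_jU)\,\partial_iu$ and $\partial_j^*=\partial_jU-\partial_j$. Since $\partial_j^*\partial_i=\partial_i\partial_j^*-\partial_i\partial_jU$, for $\psi\in C_c^\infty$ we have
$$\langle\partial_ju,\psi\rangle_1=\langle u,\partial_j^*\psi\rangle_1-\langle y_j,\psi\rangle=\langle\partial_jg,\nabla^*\psi\rangle-\langle y_j,\psi\rangle .$$
Thus $\partial_ju=\mathcal U\partial_jg-Ry_j$. By (9),
$$\partial_jQg-Q\partial_jg=(\nabla^2U\,Pu)_j-\nabla^*(PRy_j).$$
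We have $\|Ry_j\|_1\le\|y_j\|$ and $\sum_j\|y_j\|^2\le\|\nabla u\|^2$. So the right side has norm at most $|P|_{\rm op}(\|u\|+\|\nabla u\|)$, and (i) finishes the proof. ∎

### Approximating the Density

For $k\ge1$, let $\Phi^k=\Phi\,\mathbb I(|x|\le k)$. On $H^1(\pi)$ define
$$
\begin{aligned}
\mathcal B^k_t(f,\varphi)={}&-\langle\nabla_xf,\ a\nabla_x\varphi+c\varphi\rangle+\omega\langle\nabla_xf,\Phi^k\nabla_\xi\varphi\rangle\\
&-\omega\langle\Phi^k\nabla_\xi f,\nabla_x\varphi\rangle-k^{-1}\langle\nabla_\xi f,\nabla_\xi\varphi\rangle .
\end{aligned}
$$
This form is bounded, by the weighted inequality in (A1). The term $\langle\nabla_xf,c\varphi\rangle$ is antisymmetric in $(f,\varphi)$ because $\nabla_x^*c=0$. Hence
$$\mathcal B_t^k(f,f)\le-L^{-1}\|\nabla_xf\|^2-k^{-1}\|\nabla_\xi f\|^2.\tag{12}$$

Lions' theorem [26, Thm. 10.9] applies to bounded forms that are measurable in time and coercive up to a multiple of the $L^2$ norm. For each $f_s\in L^2(\pi)$ it gives a unique solution of
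$$\frac d{dt}\langle f_t^k,\varphi\rangle=\mathcal B_t^k(f_t^k,\varphi),\qquad f^k_s=f_s,\tag{13}$$
with $f^k\in L^2_{\rm loc}(H^1)\cap C(L^2)$ and $\partial_tf^k\in L^2_{\rm loc}((H^1)^*)$. Constants are solutions. Testing with $1$, with $f^k$, and with the negative part of $f^k$ shows that (13) conserves mass, contracts $L^2$, and preserves nonnegativity.

For $\varphi\in C_c^\infty$ and large $k$, integration by parts gives $\mathcal B^k_t(f,\varphi)=\langle f,\mathcal A_t\varphi-k^{-1}H\varphi\rangle$. Indeed, the mixed second derivatives cancel, and
$$\langle\nabla_xf,\Phi\nabla_\xi\varphi\rangle-\langle\Phi\nabla_\xi f,\nabla_x\varphi\rangle=\langle f,\ F\cdot\nabla_\xi\varphi-\Phi\nabla U\cdot\nabla_x\varphi\rangle .$$
So the functions $t\mapsto\langle f_t^k,\varphi\rangle$ are uniformly Lipschitz. Along a subsequence, $f^k_t$ converges weakly in $L^2$ to some $f_t$, for all $t$.

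If $f_s$ is a probability density, then $f_t\pi$ is a narrowly continuous probability solution of the Fokker–Planck equation of (1). The drift is bounded in $L^2(\pi)$ uniformly in time, so it is integrable against this solution. The superposition principle [27, Thm. 2.5] states that such a solution is the flow of marginals of a solution to the martingale problem. By uniqueness in law, $f_t\pi=\operatorname{law}(\mathbf z_t)$.

It follows that the whole sequence converges weakly. By linearity, this also holds for signed initial data. Taking $f_s=1$ gives the invariance of $\pi$ and completes part (a).

### The Cross Term

Fix $k$ and write $f=f_t^k-1$. Set
$$g=\int f\,d\nu,\qquad f^\perp=f-g,\qquad X=\|\nabla_xf\|,\qquad u=\mathcal Ug,\qquad y=\int hf\,d\nu .$$
Then $\|f^\perp\|\le L^{1/2}X$, $\|u\|_1\le\|f\|$, and $\|y\|\le L\|f\|$. In this step and the next, we leave out the terms carrying the factor $k^{-1}$. They are bounded at the end.

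Define
$$\mathcal C=\langle f,h\cdot u\rangle=\langle g,\nabla^*Ry\rangle,\qquad\text{so that}\quad|\mathcal C|\le L\|f\|^2 .$$
The operators defining $\mathcal C$, and the form $\mathcal Q$ below, are bounded on $H^1(\pi)$ together with their adjoints, and are Lipschitz in $t$. So the chain rule for (13) applies. For almost every $t$,
$$\dot{\mathcal C}=\langle f^\perp,\partial_th\cdot u\rangle+\mathcal B_t^k(f,\nabla^*Ry)+\mathcal B_t^k(f,h\cdot u).$$

The first term is at most $L^{3/2}X\|f\|$.

In the second term, the test function does not depend on $x$. Only $\omega\langle\nabla_xf,\Phi^k\nabla_\xi\nabla^*Ry\rangle$ remains, and this is at most $2\omega L^{3/2}X\|f\|$ by Lemma 2(iii).

For the third term, put $\varphi=h\cdot u$. By Lemma 1, each of $\|a\nabla_x\varphi\|$, $\|c\varphi\|$ and $\|\Phi^k\nabla_\xi\varphi\|$ is at most $2L^{3/2}\|f\|$. For the remaining part, define the matrix $J(x)$ by $Jv=(\Phi^k)^\top\nabla h_v$, and let $M^k=\int J\,d\nu$. Then
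$$\langle\Phi^k\nabla_\xi f,\nabla_x\varphi\rangle=\langle f,\nabla_\xi^*(Ju)\rangle=\langle u,M^ku\rangle_1+\langle f^\perp,\nabla_\xi^*(Ju)\rangle .$$
Lemma 1 gives $\|Jv\|\le2L^{3/2}|v|$. By (11), the last term has absolute value at most $2L^2X\|f\|$. By (2), $|M^k-M|_{\rm op}\le L^{1/2}\|q\,\mathbb I(|x|>k)\|$.

Altogether,
$$\dot{\mathcal C}\le-\omega\langle u,Mu\rangle_1+CL^2(1+\omega)X\|f\|+o(1)\|f\|^2,\tag{14}$$
where $o(1)\to0$ as $k\to\infty$, uniformly in $t$ and $f$.

### The Memory Term

Define
$$P_t=\frac1T\int_t^{t+T}(t+T-\tau)M(\tau)\,d\tau .$$
Then $0\preceq P_t\preceq LT\,I$. By (3), $\dot P_t\succeq\mu I-M(t)$.

Let $Q_t=\nabla_\xi^*P_t\,\mathcal U$ act in the variable $\xi$ for each fixed $x$, and set $\mathcal Q=\langle f,Q_tf\rangle$. Then $|\mathcal Q|\le LT\|f\|^2$, and
$$\dot{\mathcal Q}=\int\langle\mathcal Uf,\dot P_t\,\mathcal Uf\rangle_1\,d\nu+2\mathcal B_t^k(f,Q_tf).$$

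Write $\mathcal Uf=u+\mathcal Uf^\perp$. The mixed terms integrate to zero in $x$, so the integral is at least
$$\mu\|u\|_1^2-\langle u,Mu\rangle_1-L\|f^\perp\|^2\ \ge\ \frac{\kappa\mu}2\|f\|^2-\langle u,Mu\rangle_1-2L^2X^2 .$$
Here we used Lemma 2(ii), $\|g\|^2=\|f\|^2-\|f^\perp\|^2$, and $\kappa\mu\le L$.

The operator $Q_t$ is self-adjoint. It commutes with $\nabla_x$ and with multiplication by functions of $x$. The two $\omega$-terms of the form therefore combine into a commutator:
$$\mathcal B_t^k(f,Q_tf)=-\langle\nabla_xf,\ aQ_t\nabla_xf+c\,Q_tf\rangle+\omega\big\langle\nabla_xf,\ \Phi^k(\nabla_\xi Q_t-Q_t\nabla_\xi)f\big\rangle .$$
By Lemma 2(iv), applied for each $x$, this has absolute value at most
$$LT\big(LX^2+(1+2\omega)X\|qf\|\big).$$
Since $\|qf\|\le L^{1/2}(\|f\|+X)$, we obtain
$$\dot{\mathcal Q}\ge\frac{\kappa\mu}2\|f\|^2-\langle u,Mu\rangle_1-2L^2X^2-CL^2T(1+\omega)(X^2+X\|f\|).\tag{15}$$

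### Exponential Decay

Set $\alpha=\omega\kappa\mu/2$ and $\beta=L^2(1+\omega)(1+\omega T)$, so that $\alpha\le\beta$. The terms $\omega\langle u,Mu\rangle_1$ from (14) and (15) cancel in $\dot{\mathcal C}-\omega\dot{\mathcal Q}$. By Young's inequality, for a universal $C_1\ge2$,
$$
\begin{aligned}
\dot{\mathcal C}-\omega\dot{\mathcal Q}&\le-(\alpha-o(1))\|f\|^2+C\beta(X\|f\|+X^2)\\
&\le-\Big(\frac\alpha2-o(1)\Big)\|f\|^2+\frac{C_1\beta^2}\alpha X^2 .
\end{aligned}
$$
Let $\eta=\alpha/(C_1L\beta^2)$ and
$$\mathcal H=\|f\|^2+\eta(\mathcal C-\omega\mathcal Q).$$
Since $\eta L(1+\omega T)\le\frac12$, we have $\frac12\|f\|^2\le\mathcal H\le\frac32\|f\|^2$.

We now restore the terms carrying $k^{-1}$. With $Y=\|\nabla_\xi f\|$, Lemmas 1 and 2 bound their total contribution to $\dot{\mathcal H}$ by
$$k^{-1}\big[-2Y^2+3\eta LY\|f\|+2\eta\omega LT(Y^2+2Y\|f\|)\big]\le k^{-1}(-Y^2+4Y\|f\|)\le4k^{-1}\|f\|^2 .$$

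The $X^2$ term in $\eta(\dot{\mathcal C}-\omega\dot{\mathcal Q})$ equals $X^2/L$ and is absorbed by (12). Hence
$$\dot{\mathcal H}\le-\big(\eta\alpha/3-o(1)\big)\mathcal H .$$
Apply Grönwall's inequality and let $k\to\infty$. Weak lower semicontinuity of the norm gives (4), with $\lambda=\eta\alpha/6$ and $c_0=1/(24C_1)$. This proves part (b).

### Necessity of Excitation

Every bounded mean-zero function is a multiple of $f_s-1$ for some density $f_s$. By linearity and $L^2$ contractivity, the hypothesis of (c) extends to all mean-zero initial data in $L^2(\pi)$.

Fix a unit vector $v$, and start (13) from $\varphi=v\cdot\xi-\int v\cdot\xi\,d\rho$. By (11), $1=\langle\varphi,\nabla^*v\rangle\le\|\varphi\|$. By (12),
$$\int_s^\infty\|\nabla_xf_t^k\|^2dt\le\frac L2\|\varphi\|^2 .$$
Test (13) with $\varphi$ and use (2). As $k\to\infty$,
$$
\begin{aligned}
\langle\varphi-f^k_{s+T},\varphi\rangle&=-\omega\int_s^{s+T}\langle\nabla_xf^k_t,\nabla h_v\rangle\,dt+o(1)\\
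&\le\omega\|\varphi\|\Big(\frac L2\int_s^{s+T}v^\top Mv\,dt\Big)^{1/2}+o(1).
\end{aligned}
$$
By hypothesis, the limit of the left side is at least $\|\varphi\|^2/2$. Hence $\int_s^{s+T}v^\top Mv\,dt\ge(2L\omega^2)^{-1}$. ∎

## Appendix B. Proof of Theorem 2

### Entropy Dissipation

**Lemma 3.** *If $\mathbf z_s$ has density $f_s\le\Gamma$ with respect to $\pi$, then*
$$\int_s^\infty\|\operatorname{law}(\mathbf x_t)-\nu\|_{\rm TV}^2\,dt\le2L^2\log\Gamma .$$

*Proof.* The density $f=(1+f^k)/2$ solves (13) and is at least $1/2$, so we may test with $\log f$. The two $\omega$-terms cancel. By antisymmetry, the $c$-term equals $\langle\nabla_xf,c\rangle=0$. Thus
$$\frac d{dt}\int f\log f\,d\pi\le-\frac4L\|\nabla_x\sqrt f\|^2,\qquad\text{so}\quad\int_s^\infty\|\nabla_x\sqrt f\|^2dt\le\frac L4\log\Gamma .$$
Factor $f(x,\xi)-f(x',\xi)$ as a difference of squares. The Cauchy–Schwarz and Poincaré inequalities give
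$$\Big\|f-\int f\,d\nu\Big\|_{L^1(\pi)}^2\le8L\|\nabla_x\sqrt f\|^2 .$$
The norm on the left dominates the total variation distance between $\nu$ and the $x$-marginal of $f^k\pi$. Let $k\to\infty$, using weak lower semicontinuity and Fatou's lemma. ∎

### Coupling with a Bounded Density

**Lemma 4.** *There is a universal $C_2\ge1$ with the following property. Let $\delta\in(0,1]$, $\tau=\delta^2$, and*
$$\log\Gamma=V_0+C_2N\log(S/\delta).$$
*There is a solution $\mathbf z'$ of (1), started at time $\tau$ from a density at most $\Gamma$ with respect to $\pi$, such that for each $t\ge\tau$ some coupling satisfies*
$$\mathbb P\big(\mathbf x_t\ne\mathbf x_t'\ \text{ or }\ |\boldsymbol\xi_t-\boldsymbol\xi_t'|>2\delta\big)\le S^C\delta(1+\sqrt t)\log\Gamma .\tag{16}$$

*Proof.* We may assume that $\delta$ is at most a large fixed power of $1/S$. Otherwise (16) is trivial, with $\mathbf z'$ stationary.

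On the set where $|x-x_0|\le1/S$ and $|\xi-\xi_0|\le1/S$, both drifts in (1) are bounded by $S^C$, and $V+U\le V_0+3$. Stop $\mathbf x$ at time $\tau$ or when it leaves the ball $|x-x_0|\le1/S$. Until then, $|\boldsymbol\xi_t-\xi_0|\le S^C\delta^2\le\delta$.

By Girsanov's theorem and Pinsker's inequality, the stopped path is within $S^C\delta$ in total variation of $x_0+G\mathbf w$, stopped in the same way. By Doob's inequality, the latter leaves the ball before time $\tau$ with probability at most $S^C\delta^2\le\frac12$.

Let $\mathbf x'_\tau$ have the law $\mathcal N(x_0,\tau GG^\top)$ conditioned on that ball. Let $\boldsymbol\xi'_\tau$ be independent and uniform on the ball of radius $\delta$ about $\xi_0$. Their joint Lebesgue density is at most $2(\sqrt L/\delta)^n(\sqrt m/\delta)^m$. So their density with respect to $\pi$ is at most $\Gamma$. By the preceding estimates, we can couple so that
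$$\mathbf x_\tau=\mathbf x'_\tau,\qquad|\boldsymbol\xi_\tau-\boldsymbol\xi'_\tau|\le2\delta\tag{17}$$
except with probability $S^C\delta$.

Now fix a pair of starting points satisfying (17). Along any given path of $x$, the two values of $\xi$ differ by a constant. By (A2)–(A4), the two drifts of $x$ along that path differ by at most $4\omega\delta q(x)$. By Girsanov's theorem, the relative entropy of the primed path law on $[\tau,t]$ with respect to the unprimed one is at most
$$4L\omega^2\delta^2\;\mathbb E\Big[\int_\tau^tq(\mathbf x'_s)^2ds\ \Big|\ \mathbf z'_\tau\Big].$$

Under a Poincaré inequality with constant $L$, every mean-zero 1-Lipschitz function $\varphi$ satisfies $\int e^{\varphi/\sqrt L}d\nu\le C$ [28, Sec. 4.4]. Hence $\int e^{q/L}d\nu\le C$. Since $\pi$ is invariant, $\operatorname{law}(\mathbf z'_s)\le\Gamma\pi$ for all $s\ge\tau$. Thus $\mathbb P(q(\mathbf x'_s)>r)\le C\Gamma e^{-r/L}$, and so
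$$\mathbb E\,q(\mathbf x_s')^2\le CL^2(\log\Gamma)^2 .$$

Couple the two $x$-paths maximally, given the starting points. By the inequalities of Pinsker and Jensen, the probability that (17) holds but the paths differ is at most $S^C\delta\sqrt t\log\Gamma$. When the paths agree, $\boldsymbol\xi_t-\boldsymbol\xi'_t=\boldsymbol\xi_\tau-\boldsymbol\xi'_\tau$. This proves (16). ∎

### Choosing the Smoothing Scale

For part (a), combine Lemma 4 with (4). Since $\lambda,\tau\le1$ and $d\le2$,
$$W_d(\operatorname{law}(\mathbf z_t),\pi)\le S^C\delta(1+\sqrt t)\log\Gamma+6\sqrt\Gamma\,e^{-\lambda t}.$$
Take $\delta=e^{-\sigma}$, where $\sigma=\lambda t/(2C_2N)$. If the constant in the theorem is large enough, then $\log\Gamma\le\lambda t$. The second term is then at most $6e^{-\lambda t/2}\le\varepsilon/2$.

Since $t=2C_2N\sigma/\lambda$, the first term is at most $(S/\lambda)^C\sigma^2e^{-\sigma}$. The hypothesis makes $\sigma$ at least a large multiple of $\log(S/(\lambda\varepsilon))$, so this term is also at most $\varepsilon/2$. Weak convergence to $\pi$ from every point implies uniqueness of the stationary distribution.

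For part (b), take $\delta=(St)^{-C_3}$. Since $V_0,N\le S$, a large universal $C_3$ makes the right side of (16) at most $t^{-1/2}$. Then, for $s\in[\tau,t]$,
$$\|\operatorname{law}(\mathbf x_s)-\nu\|_{\rm TV}\le\|\operatorname{law}(\mathbf x'_s)-\nu\|_{\rm TV}+t^{-1/2}.$$
By Lemma 3, the integral in part (b) is at most
$$\tau+4L^2\log\Gamma+2\le CL^2\big(V_0+N\log(St)\big).\qquad∎$$
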